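# Minimax Rates for the Explained Variance of a High-Dimensional Cox Model with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the proportion of variance explained by a Cox model can be estimated when the number $p$ of covariates is comparable to the sample size $n$. No sparsity is assumed, and the covariates have an unknown sub-Gaussian distribution. The answer depends on how long subjects are followed *after* the prediction horizon. Let $r\ge1$ be the ratio of the baseline cumulative hazards at the end of follow-up and at the horizon. Under independent censoring, and for $n/\log n\ll p\le\gamma_0n$ with a small constant $\gamma_0$, we show that the minimax error is $n^{-h(r)/2+o(1)}$. Here $h(r)$ is the probability that a planar Brownian motion started at 2 meets the segment $[0,r]$ before it has made a clockwise quarter turn about the origin. Thus root-$n$ estimation is possible exactly when follow-up continues until the cumulative hazard has doubled. When follow-up stops at the horizon, the exponent lies strictly between $1/4$ and $1/3$. If censoring may depend on the covariates, no polynomial rate is attainable for any $r$. Both effects disappear when $p\le\gamma_0n/\log n$.

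## 1 Introduction

In this paper we find the optimal rate for estimating the explained variance of a survival time from right-censored data with many covariates. The explained variance is the ceiling on what any prediction function built from the covariates can achieve. It therefore indicates whether the covariates are worth modeling, even when the sample is too small to fit the model well.

Let $Y$ be an event time and $X$ a vector of $p$ covariates that follow the Cox (1972) model
$$P(Y>t\mid X)=\exp\{-H_0(t)W\},\qquad W=e^{\beta^TX}.\tag{1}$$
Follow-up ends at a time $\tau_1$, after which $H_0$ is not identified. We therefore fix a horizon $\tau\le\tau_1$, write $Y_\tau=\min(Y,\tau)$ and $\mu(X)=E(Y_\tau\mid X)$, and study the nonparametric coefficient of determination
$$\rho^2_{NP}=\frac{\operatorname{var}\{\mu(X)\}}{\operatorname{var}(Y_\tau)}.\tag{2}$$

Many accuracy measures have been proposed for censored data (Korn and Simon, 1990; Graf et al., 1999; Schemper and Henderson, 2000). Li and Wang (2016) take $\rho^2_{NP}$ as the benchmark and observe that under (1) it depends on $H_0$ as well as on $\beta$. They estimate it by a weighted $R^2$, for which they state root-$n$ asymptotic normality with $p$ fixed. Their theory starts from a consistent estimate of the model parameters. No such estimate exists when $p$ is proportional to $n$ and $\beta$ is not sparse. This regime is common, and one of their examples has 153 features for 276 patients.

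For uncensored data, signal strength can be estimated without estimating $\beta$. Dicker (2014), Verzelen and Gassiat (2018), and Kong and Valiant (2018) treat the linear model, and the last authors also treat logistic regression with Gaussian covariates. Chen, Liu and Mukherjee (2024) obtain root-$n$ rates for generalized linear models with $p$ proportional to $n$, for Gaussian and related designs. Bias reduction for general smooth functionals is studied by Lin et al. (2024) and Chang and Kuchibhotla (2026). We know of no minimax result for (2) in this regime when the covariate distribution is unknown.

Our first goal is to find the exact minimax exponent under independent censoring. It is governed by
$$r=H_0(\tau_1)/H_0(\tau).$$
This is unexpected, because (2) involves no event after time $\tau$, and for fixed $p$ such events cannot affect the rate. Our second goal is to find the effect of covariate-dependent censoring. In high dimension it rules out every polynomial rate.

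Several ingredients are borrowed. The Laplace transform representation below is standard for frailty models (Oakes, 1989). Brown and Grabovsky (2024) found the exponent for extrapolating a single Laplace transform. Our bias correction uses U-statistics for Taylor polynomials, in the tradition of Robins et al. (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026), together with the continuation device of Barvinok (2016). Hiding a moment-matched perturbation along a random direction follows Diakonikolas, Kane and Stewart (2017). The main new step is to show that high-dimensional covariates reveal a whole family of fractionally weighted Laplace transforms, and nothing more that affects the exponent. We then solve the extrapolation problem for that family.

Section 2.1 represents $\rho^2_{NP}$ through Laplace transforms and solves the extrapolation problem. Section 2.2 constructs the sample measure. Section 3 gives the minimax rates, Section 4 two examples, and Section 5 closing remarks. All proofs are in the Appendix.

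## 2 Explained Variance Measures for a High-Dimensional Cox Model

We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(Y,C)$ and $\delta=I(Y\le C)$. We take the horizon as the unit of time, so $\tau=1$. Fix $\tau_1\ge1$ and $r\ge1$, with $r=1$ if $\tau_1=1$, and a constant $K$. Consider the following conditions.

- **(C1)** Model (1) holds with $|\beta|\le K$ and a continuous $H_0$ such that $H_0(1)\ge1/K$ and $rH_0(1)\le H_0(\tau_1)\le K$.
- **(C2)** For all unit vectors $u$, $E\exp\{(u^TX)^2/K\}\le2$ and $\operatorname{var}(u^TX)\ge1/K$.
- **(C3)** $\operatorname{var}(Y_\tau)\ge1/K$.
- **(C4)** $C\le\tau_1$, $C$ is independent of $Y$ given $X$, and $P(C=\tau_1\mid X)\ge1/K$.

Let $\mathcal P^{dep}$ be the class of distributions satisfying (C1)–(C4). Let $\mathcal P^{ind}$ be the subclass in which $C$ is independent of $(Y,X)$. The letters $c$ and $A$ denote positive constants that may change from line to line. They never depend on $n$, $p$, or the member of the class.

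### 2.1 Population Measures

Define
$$\mathcal L_\sigma(\lambda)=E(W^\sigma e^{-\lambda W}),\qquad S_z(t)=E\{I(T\ge t)W^z\},$$
and let $F(t)=P(T\le t,\delta=1)$ and $G(t)=P(C\ge t)$.

**Lemma 2.1.** *Assume (C1)–(C4) and let $t\le\tau_1$.*

*(a) (Explained variance). We have $\rho^2_{NP}=(m_{11}-m_1^2)/(m_2-m_1^2)$, where*
$$m_j=\int_0^1js^{j-1}\mathcal L_0\{H_0(s)\}\,ds,\qquad m_{11}=\int_0^1\!\!\int_0^1\mathcal L_0\{H_0(s)+H_0(s')\}\,ds\,ds'.\tag{3}$$

*(b) (Baseline hazard).*
$$H_0(t)=\int_0^t\frac{dF}{S_1}.\tag{4}$$

*(c) (Weighted transforms). Under independent censoring, for $\sigma\ge0$,*
$$\mathcal L_\sigma\{H_0(t)\}=S_\sigma(0)-\int_0^t\frac{S_{\sigma+1}}{G\,S_1}\,dF.\tag{5}$$

Formula (3) requires $\mathcal L_0$ up to $2H_0(1)$, whereas (5) is only guaranteed to supply the transforms up to $rH_0(1)$. The cost of this gap is measured by the following quantity.

**Definition 2.1.** For $r>0$, let $h(r)$ be the probability that a Brownian motion in $\mathbb C$ started at 2 meets $[0,r]$ before its continuously tracked argument reaches $-\pi/2$.

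By conformal invariance, $h(r)$ is also the probability that a Brownian motion started at $\log2$ meets the comb
$$\mathcal T_r=\{\xi:\ \operatorname{Re}\xi\le\log r,\ \operatorname{Im}\xi\in2\pi\mathbb Z\}$$
before the line $\operatorname{Im}\xi=-\pi/2$.

**Lemma 2.2.** *The function $h$ is nondecreasing, tends to 0 as $r\to0$, and equals 1 for $r\ge2$. For $0<r<2$,*
$$\frac2\pi\arcsin\frac r2<h(r)<\frac12+\frac1\pi\arcsin\frac r2<1.$$
*Moreover, $1/2<h(1)<2/3$.*

**Theorem 2.1.** *Let $0<\eta<1/2$.*

*(a) (Stability). There are $M$ and $A$, depending only on $\eta$, with the following property. Let $1\le r<2$ and $\varepsilon\le1$. Suppose that probability measures $\Pi,\Pi'$ on $(0,\infty)$ with finite means satisfy*
$$\Big|\int w^{j/M}e^{-\lambda w}\,d(\Pi-\Pi')\Big|\le\varepsilon\qquad(0\le\lambda\le r,\ j=0,\dots,M-1).$$
*Then $|\int e^{-\lambda w}d(\Pi-\Pi')|\le A\varepsilon^{h(r)-\eta}$ for $0\le\lambda\le2$.*

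*(b) (Sharpness). Let $0<r<2$. There are $a>0$ and $D\ge1$ such that, for every large $N$, some real function $g$ supported in $[e^{-D}N,e^DN]$ satisfies $|g|\le e^{\eta N}$ and*
$$\Big|\int w^{j+i\omega}e^{-\lambda w}g(w)\,dw\Big|\le e^{-(1-\eta)N}\qquad(0\le\lambda\le r,\ |\omega|\le aN,\ j=0,1,2,3),\tag{6}$$
$$\Big|\int w^je^{-w}g(w)\,dw\Big|\le e^{-(1-\eta)N}\quad(j=0,1),\qquad\int e^{-2w}g(w)\,dw\ge e^{-\{h(r)+\eta\}N}.\tag{7}$$

**Remark 2.1** (Contribution of the covariates). Given $H_0$, the marginal survival curve supplies only the case $j=0$ in (a). The extrapolation exponent is then $(2/\pi)\arcsin(r/2)$ (Brown and Grabovsky, 2024), which leads to the rate $n^{-1/6}$ at $r=1$. The fractional powers of $W$ come from the covariates. They open further sheets of the logarithm, which is why a winding angle appears in Definition 2.1.

### 2.2 Sample Measures

To use (4) and (5), we need root-$n$ estimates of $S_z(t)$ without a consistent estimate of $\beta$. Split the sample in half. From the first half compute the empirical version $\hat F$ of $F$ and the Kaplan–Meier estimate $\hat G$ of $G$, raised to $1/K$ where it is smaller.

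For a complex measure $Q$ on the sample space, write $Qf=\int f\,dQ$. For $b\in\mathbb C^p$, put
$$S^Q(t,b)=1+Q\{I(T\ge t)e^{b^TX}-1\},$$
$$U^Q(b)=(1-Q1)\,b+\int\frac{\nabla S^Q(t,b)}{S^Q(t,b)}\,d\hat F(t)-Q(\delta X).$$
For a probability measure $Q$, the function $-U^Q$ is a partial likelihood score. At $Q=0$ we have $U^Q(b)=b$. Let $b(Q)$ be the root that continues $b(0)=0$. For a given $t$ and $z=\sigma+i\omega$, set
$$\Psi(Q)=Q\{I(T\ge t)e^{zb(Q)^TX}\}.$$

The equation $U^{sQ}(b)=0$ determines the Taylor coefficients of $b(sQ)$ in $s$ recursively. Hence the coefficient of $s^j$ in $\Psi(sQ)$ is a known homogeneous polynomial of degree $j$ in finitely many moments of $Q$. These moments are $Q(\delta X)$ and the integrals of monomials in $X$ times $I(T\ge t')$, where $t'$ is 0, $t$, or a jump of $\hat F$.

Let $\chi(\xi)=\log(1-a_1\xi)/\log(1-a_1)$ and $k=\lceil A_1(\log n+\omega^2)\rceil$. The constants $a_1<1$ and $A_1$ depend only on $K$ and are chosen in the Appendix. Let $\Phi(Q)$ be the sum of the Taylor coefficients of orders $0,\dots,k$ of $\xi\mapsto\Psi\{\chi(\xi)Q\}$. This is a polynomial of degree at most $k$ in the moments.

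There is a unique symmetric function of $2k$ moment vectors, affine in each, that equals $\Phi$ on the diagonal. Divide the second half of the sample into $2k$ equal blocks, discarding the remainder, and evaluate this function at their empirical moments. The result is a U-statistic. Project it onto a fixed interval $[c,A]$ known to contain $S_z(t)$ if $z$ is real, and onto the disc of radius $A$ otherwise. Call the outcome $\hat S_z(t)$.

**Lemma 2.3.** *There is $\gamma_0=\gamma_0(K)>0$ such that the following holds on $\mathcal P^{dep}$ for large $n$ and $p\le\gamma_0n$. If $t\le\tau_1$, $0\le\sigma\le2$ and $|\omega|\le\log n$, then*
$$E\{|\hat S_z(t)-S_z(t)|\mid\text{first half}\}\le A(1+|\omega|)^2\big\{\|\hat F-F\|_\infty+n^{-1/2}e^{A\omega^2p/n}\big\}.$$

**Definition 2.2.** Let $\hat H(t)$ and $\hat V_\sigma(t)$ be the right sides of (4) and (5) with $S$, $F$ and $G$ replaced by their estimates. Let $A_0$ be a bound for $EW^2$ implied by (C1) and (C2). Among the probability measures $\Pi'$ on $(0,\infty)$ with $\int w^2d\Pi'\le A_0$, let $\hat\Pi$ minimize
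$$\max_{0\le j<M}\ \sup_{t\le\tau_1}\Big|\int w^{j/M}e^{-\hat H(t)w}\,d\Pi'(w)-\hat V_{j/M}(t)\Big|$$
to within $1/n$. The sample measure $R^2_M$ is given by Lemma 2.1(a), with $\hat H$ in place of $H_0$, the Laplace transform of $\hat\Pi$ in place of $\mathcal L_0$, and the denominator raised to $1/K$ if it is smaller.

**Theorem 2.2.** *Let $p\le\gamma_0n$ and $0<\eta<1/2$, and take $M$ from Theorem 2.1(a). The following bounds hold uniformly over $\mathcal P^{ind}$ for large $n$.*

*(a) (Long follow-up). If $r\ge2$, then $E|R_M^2-\rho^2_{NP}|\le An^{-1/2}$.*

*(b) (Short follow-up). If $1\le r<2$, then $E|R_M^2-\rho^2_{NP}|\le An^{-\{h(r)-\eta\}/2}$.*

The statistic $R^2_M$ does not use $r$.

## 3 Minimax Rates for Right-Censored Data

For a class $\mathcal P$, define
$$\mathcal R_n(\mathcal P)=\inf_{\hat\rho}\sup_{\mathcal P}E|\hat\rho-\rho^2_{NP}|,$$
where the infimum is over all estimators. In this section $K$ exceeds a constant $K_0(r)$, so that the classes contain the nearly Gaussian models used in the proofs.

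The lower bounds rest on the uncertainty that remains about the direction of $\beta$. Fix $H_0$ and a censoring distribution as in (C1) and (C4). For a unit vector $u$, let $P_u$ be the law of $(T,\delta,C,X)$ when $X\sim N(0,I_p)$, $\beta=u$, and $C$ is independent of $(Y,X)$.

**Lemma 3.1.** *Let $\sqrt n\le p\le n$ and let $u$ be uniform on the unit sphere. Given $u$, draw at most $n$ independent observations whose densities relative to $P_u$ lie between $1-p/n$ and $1+p/n$. There is a constant $\theta>0$ such that, for large $n$, every possibly randomized unit vector $\tilde u$ computed from the observations satisfies*
$$P\{1-(u^T\tilde u)^2\le\theta^2p/n\}\le n^{-6}.$$

The next theorem is our main result. We decrease $\gamma_0$ if necessary.

**Theorem 3.1** (Independent censoring). *Let $p=p_n\le\gamma_0n$ and $n\to\infty$.*

*(a) (Moderate dimension). If $p\le\gamma_0n/\log n$, then $\mathcal R_n(\mathcal P^{ind})\asymp n^{-1/2}$.*

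*(b) (Long follow-up). If $r\ge2$, then $\mathcal R_n(\mathcal P^{ind})\asymp n^{-1/2}$.*

*(c) (High dimension and short follow-up). If $1\le r<2$ and $p\log n/n\to\infty$, then*
$$\mathcal R_n(\mathcal P^{ind})=n^{-h(r)/2+o(1)}.$$

**Remark 3.1.** The lower bound in (c) needs no upper limit on $p$. It holds even if $H_0$, $|\beta|$ and the censoring distribution are known, and the covariate density is within a factor $1+o(1)$ of the standard normal density.

**Theorem 3.2** (Covariate-dependent censoring). *Let $r\ge1$ be arbitrary.*

*(a) (Consistency). If $p\le\gamma_0n$, then $\mathcal R_n(\mathcal P^{dep})\le A\big[n^{-1/2}+\exp\{-c(n\log n/p)^{1/2}\}\big]$.*

*(b) (No polynomial rate). If $p\log n/n\to\infty$, then $n^\eta\,\mathcal R_n(\mathcal P^{dep})\to\infty$ for every $\eta>0$.*

**Remark 3.2.** In simulations with one covariate, Li and Wang (2016) found their $R^2$ insensitive to covariate-dependent censoring. Theorems 3.1 and 3.2 show that such censoring leaves the optimal rate unchanged for $p\le\gamma_0n/\log n$ and changes it drastically for $n/\log n\ll p\le\gamma_0n$. In the distributions that prove (b), $P(C=\tau_1\mid X)$ tends uniformly to $1/2$. The loss is therefore not caused by a lack of positivity.

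## 4 Examples

**Example 1** (Length of follow-up). For a Weibull baseline $H_0(t)\propto t^\nu$, the doubling condition is $\tau_1\ge2^{1/\nu}\tau$. The shapes $\nu=0.5$, 1 and 10 considered by Li and Wang (2016) give $4\tau$, $2\tau$ and about $1.07\tau$. With a constant hazard, Theorem 2.2(a) thus applies to five-year restricted survival when a fixed fraction of the subjects can be followed for ten years.

**Example 2** (Brier score). The smallest attainable Brier score at the horizon is
$$E\{I(Y>1)-P(Y>1\mid X)\}^2=\mathcal L_0\{H_0(1)\}-\mathcal L_0\{2H_0(1)\}.$$
Theorems 3.1 and 3.2 also hold for this parameter. The proofs of the upper bounds control $H_0$ and $\mathcal L_0$ uniformly on the required ranges. For the high-dimensional lower bounds, replace $e^{3z}$ by $e^z$ in (A.6). For the $n^{-1/2}$ lower bound, vary the scale of $H_0$ at $\beta=0$.

## 5 Discussion

We have found the minimax exponent for the explained variance of a Cox model when $n/\log n\ll p\le\gamma_0n$. In this range the covariates no longer resolve the distribution of the relative risk finely enough for root-$n$ estimation. The missing information has to come from the event times, and the amount they provide depends on the length of follow-up.

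The results have limits. The constant $\gamma_0$ is small and we have not computed it, so larger ratios $p/n$ are covered only by the lower bounds. We have not determined the exponent in the window $p\asymp n/\log n$, the $n^{o(1)}$ factor, or a closed form for $h$. The upper bounds use the correctness of model (1). Finally, $R_M^2$ is designed to establish the rate, and we have not studied it numerically.

## APPENDIX A. Supplementary Material

We use the two-constants theorem in the following form. Let $f$ be holomorphic on a strip or half-plane and continuous on its closure, with $|f|\le A$. If $|f|\le A\varepsilon$ on a closed set, where $\varepsilon\le1$, then $|f(\xi)|\le A\varepsilon^q$. Here $q$ is the probability that Brownian motion from $\xi$ meets that set no later than it leaves the domain.

**PROOF OF LEMMA 2.1.** We have $E(Y_\tau^j\mid X)=\int_0^1js^{j-1}e^{-H_0(s)W}ds$, and Fubini's theorem gives (a). The compensator of $\delta I(T\le t)$ is $\int_0^tI(T\ge s)W\,dH_0(s)$. Hence $dF=S_1dH_0$, which is (b). For (c), use $S_\sigma(t)=G(t)\mathcal L_\sigma\{H_0(t)\}$ and $\mathcal L_\sigma'=-\mathcal L_{\sigma+1}$. $\square$

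**PROOF OF LEMMA 2.2.** The comb grows with $r$ and contains $\log2$ when $r\ge2$. The path from $\log2$ to the line $\operatorname{Im}\xi=-\pi/2$ is almost surely bounded, so $h(r)\to0$ as $r\to0$.

Let $r<2$. The map $\zeta\mapsto(\zeta^2-r^2)^{1/2}$ sends the right half-plane slit along $[0,r]$ onto the right half-plane, and the slit to $[-ir,ir]$. So the motion from 2 meets the slit before the imaginary axis with probability $(2/\pi)\arcsin(r/2)$. Otherwise it is equally likely to arrive at either half of the axis. On the lower half it has failed. From the upper half, success and failure both have positive probability. This proves the displayed inequalities and $h(1)<2/3$.

The map $\zeta\mapsto(1+\zeta+\log\zeta-i\pi)/2$ sends the upper half-plane conformally onto $\{\operatorname{Im}\xi>-\pi/2\}\setminus(-\infty,0]$, and the negative axis to the slit. It sends $i\pi/2$ to $\{1+\log(\pi/2)\}/2>\log2$. From this more distant point, one tooth of $\mathcal T_1$ is already met with probability $1/2$. Hence $h(1)>1/2$. $\square$

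**PROOF OF THEOREM 2.1.** (a) For $M\ge2$, let $\mathcal E(y)=\sum_{l\ge0}y^l/\Gamma(1+l/M)$ be the Mittag-Leffler function. It is bounded on $\{|\arg y|\ge\pi/(2M)\}$ (Podlubny, 1999, Theorems 1.5 and 1.6). Therefore
$$f(\xi)=\int\mathcal E\big(e^{(\xi+i\pi)/M}w^{1/M}\big)\,d(\Pi-\Pi')(w)$$
is bounded and continuous on the strip $-\pi/2\le\operatorname{Im}\xi\le2\pi(M-1)+\pi/2$, and holomorphic inside. Averaging the series over the $M$th roots of unity gives
$$\int e^{-\lambda w}d(\Pi-\Pi')=\frac1M\sum_{j=0}^{M-1}f(\log\lambda+2\pi ij).\tag{A.1}$$

Let $B_0=1$, and let $B_j$ have the Beta$(1,j/M)$ distribution for $j\ge1$. Then $EB_j^l=l!\,\Gamma(1+j/M)/\Gamma(1+l+j/M)$. If $y^M=-\lambda'$, grouping the terms of the series modulo $M$ gives
$$\mathcal E(yw^{1/M})=\sum_{j=0}^{M-1}\frac{y^j}{\Gamma(1+j/M)}\,w^{j/M}\,Ee^{-\lambda'B_jw}.$$
The hypothesis therefore implies $|f|\le A\varepsilon$ on the part of $\mathcal T_r$ in the strip.

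Let $q_j$ be the probability that Brownian motion from $\log2$ reaches $\operatorname{Im}\xi=-\pi/2-2\pi j$ before $\mathcal T_r$. Then $q_0=1-h(r)$. Also $q_j\downarrow0$, uniformly in $r\ge1$, because the motion almost surely meets $\mathcal T_1$. By periodicity and reflection, the motion from $\log2+2\pi ij$ leaves the strip before meeting the comb with probability at most
$$q_j+q_{M-1-j}\le q_0+q_{\lfloor M/2\rfloor}.$$
The same bound holds from $\log\lambda+2\pi ij$ for $0<\lambda\le2$, since moving the starting point to the left amounts to lengthening the teeth. Choose $M$ with $q_{\lfloor M/2\rfloor}\le\eta$ and apply the two-constants theorem to each term of (A.1).

(b) Fix $\epsilon\le\eta/10$ with $h(r)+10\epsilon<1$. Let $L$ be a large odd multiple of $\pi$. Let $v(\xi)$ be the probability that Brownian motion from $\xi$ leaves
$$\{(-L,L)\times(-\pi/2-1/L,L)\}\setminus\mathcal T_r$$
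through the bottom side. Extend $v$ by zero to the rest of the half-plane $\operatorname{Im}\xi>-\pi/2-1/L$. Every boundary point of the domain is regular, so $v$ is continuous and subharmonic on this half-plane. A path that reaches height $-\pi/2$ almost surely passes below it at once. Hence we can fix $L$ with $v(\log2)>1-h(r)-\epsilon$.

We approximate $v$ by the log-modulus of a holomorphic function, as in Demailly (1992). The theorem of Ohsawa and Takegoshi (1987), for extension from a point, states the following. If $\varphi$ is subharmonic on a bounded planar domain $\Omega$ and $\xi_0\in\Omega$, then some holomorphic $f$ has $f(\xi_0)=1$ and $\int_\Omega|f|^2e^{-\varphi}\le A_\Omega e^{-\varphi(\xi_0)}$.

Apply this with $\varphi=2Nv$, $\xi_0=\log(2+1/N)$ and $\Omega=(-L-1,L+1)\times(-\pi/2-1/L,L+1)$. Rescale so that
$$f(\xi_0)=e^{N\{v(\xi_0)-1\}}\ge e^{-\{h(r)+\epsilon\}N}.$$
The mean value inequality and the continuity of $v$ give $|f|\le e^{N(v-1+\epsilon)}$ on $\mathcal K=[-L,L]\times[-\pi/2-1/(2L),L]$ for large $N$.

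Multiply $f$ by a polynomial with bounded degree and coefficients that equals 1 at $\xi_0$, vanishes at the other solutions of $e^\xi=2+1/N$ in $\mathcal K$, and vanishes twice at the solutions of $e^\xi=1+1/N$ in $\mathcal K$. Calling the product $f$ again, we have $|f|\le e^{N(v-1+2\epsilon)}$ on $\mathcal K$.

Remove from $[-L,L]\times[-\pi/2,L]$ a thin open neighborhood of $\mathcal T_r$, of fixed width, on which $v\le\epsilon$. Choose the width so that the remaining Jordan region $\mathcal G$ has $\log2$ in its interior and no solution of $e^\xi\in\{1,2\}$ on its boundary. Let $\gamma$ be its bottom side, run from left to right, and let $\gamma'$ be the rest of its boundary. On $\gamma'$ we have $|f|\le e^{-(1-3\epsilon)N}$. Define
$$g_0(w)=-\frac{e^{-w/N}}{2\pi i}\int_\gamma f(\xi)\exp(we^\xi)\,e^\xi\,d\xi.$$
Since $e^\xi$ is imaginary on $\gamma$, we have $|g_0(w)|\le Ae^{2\epsilon N-w/N}$. For $\lambda\ge0$ and $\operatorname{Re}s\ge0$, Fubini's theorem gives
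$$\int_0^\infty w^se^{-\lambda w}g_0(w)\,dw=-\frac{\Gamma(s+1)}{2\pi i}\int_\gamma\frac{f(\xi)\,e^\xi\,d\xi}{(\lambda+1/N-e^\xi)^{s+1}}.\tag{A.2}$$
We move the contour to $\gamma'$ in three cases.

- Let $\lambda\le r$. Then $\lambda+1/N-e^\xi$ is bounded away from zero on the simply connected region $\mathcal G$, so its logarithm continues from $\gamma$ and is uniformly bounded. For $s=j+i\omega$, (A.2) is at most $Ae^{A|\omega|-(1-3\epsilon)N}$ in modulus. We take $a=\epsilon/A$.
- Let $\lambda=1$ and $s\in\{0,1\}$. The zeros of $f$ cancel the poles, so (A.2) is $O(e^{-(1-3\epsilon)N})$.
- Let $\lambda=2$ and $s=0$. The only pole is $\xi_0$, so (A.2) equals $f(\xi_0)+O(e^{-(1-3\epsilon)N})$.

It remains to truncate. Take $D$ large. If $w\le e^{-D}N$, move the contour in $g_0$ to $\gamma'$, where $|\exp(we^\xi)|\le e^{\epsilon N}$. If $w\ge e^DN$, move it down by $1/(2L)$ instead. On the two vertical pieces, $v=0$ and $\operatorname{Re}e^\xi\le0$. On the horizontal piece, $\operatorname{Re}e^\xi\le-c$, so $|\exp(we^\xi)|\le e^{-N}$. In both cases $|g_0(w)|\le Ae^{-(1-4\epsilon)N-w/N}$.

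Restricting $g_0$ to $[e^{-D}N,e^DN]$ thus changes each integral above by at most $AN^4e^{-(1-4\epsilon)N}$. The real part of the restriction satisfies (6) and (7). $\square$

**PROOF OF LEMMA 2.3.** Let $P$ be the law of $(T,\delta,X)$. Condition on the first half and put $e_n=\|\hat F-F\|_\infty$. Because of the final projection, we may assume that $e_n$ is below a small constant.

*Step 1: real roots.* We have $P(T\ge t\mid X)\ge K^{-1}\exp(-Ke^{\beta^TX})$. For a unit vector $u$ and real $a$, (C2) gives $E(u^TX-a)^2\ge c(1+a^2)$ and $E(u^TX-a)^4\le A(1+a^2)^2$. Restrict expectations to the event that $|\beta^TX|$ and $|b^TX|$ are below a large constant, and use the Cauchy–Schwarz inequality on its complement. This gives, on each fixed real ball and for all $t\le\tau_1$,
$$c\le S^P(t,b)\le A,\qquad\nabla^2\log S^P(t,b)\succeq cI_p.$$
By (4), $F(\tau_1)\ge c$, and hence $\hat F(\tau_1)\ge c$.

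For $s\in[0,1]$, $U^{sP}$ is the gradient of the convex function
$$\ell_s(b)=(1-s)|b|^2/2+\int\log\{1-s+sS^P(t,b)\}\,d\hat F(t)-s\,b^TE(\delta X).$$
Since $\nabla^2\log(1-s+sS^P)\succeq sS^P(1-s+sS^P)^{-1}\nabla^2\log S^P$, the Hessian of $\ell_s$ is at least $cI_p$ on each fixed ball, uniformly in $s$.

The compensator formula gives $E(\delta X)=\int\nabla\log S^P(t,\beta)\,dF(t)$. Thus $U^P(\beta)=\int\nabla\log S^P(t,\beta)\,d(\hat F-F)$. For every unit $u$, the function $t\mapsto u^T\nabla\log S^P(t,\beta)$ has bounded supremum and variation. Hence $|U^P(\beta)|\le Ae_n$. It follows that the minimizer $b_1$ of $\ell_1$ satisfies $|b_1-\beta|\le Ae_n$, and that $\ell_1(b)\ge c|b|-A$.

By concavity of the logarithm, $\ell_s\ge s\ell_1$, while $\ell_s(0)\le0$. So the minimizer $b_s$ of $\ell_s$ satisfies $|b_s|\le R-1$ for a constant $R$ and all $s\in[0,1]$.

*Step 2: complex roots.* Consider complex measures $Q$ with a density in $L^2(P)$, and put $\|Q\|=\sup_{f\in\mathcal F}|Qf|$. The class $\mathcal F$ consists of the functions
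$$1,\qquad\delta u^TX,\qquad I(T\ge t')e^{b^TX},\qquad(1+|\omega|)^{-1}e^{-A_2\omega^2|\operatorname{Im}b|^2}I(T\ge t)e^{zb^TX},$$
for $t'\le\tau_1$ and complex vectors with $|u|\le1$ and $|b|\le R+2$.

The $L^4(P)$ norm of $e^{zb^TX}$ is at most $A\exp(A\omega^2|\operatorname{Im}b|^2)$. For a large constant $A_2$, these functions are therefore uniformly bounded in $L^2(P)$ and uniformly Lipschitz in $(u,b)$ for that norm. Changing $t'$ to $t''>t'$ moves them by at most $A\,P(t'\le T<t'')^{1/4}$. Thus the $L^2(P)$ covering numbers of $\mathcal F$ are at most $(A/\epsilon)^{Ap}$.

Suppose that $\Delta=\|Q-sP\|<\kappa$ for some $s\in[0,1]$, and let $\mathcal D=\{|\operatorname{Re}b|<R,\ |\operatorname{Im}b|<\kappa_1\}$. By Cauchy's estimates, on $\mathcal D$ the function $S^Q(t',b)$ and its first two derivatives differ from those of $S^{sP}$ at $\operatorname{Re}b$ by at most $A(\Delta+|\operatorname{Im}b|)$ in operator norm. For small $\kappa_1$ and $\kappa$, this gives
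$$|S^Q|\ge c,\qquad\operatorname{Re}\{\bar y^T\nabla U^Q(b)y\}\ge c|y|^2\quad(y\in\mathbb C^p),\qquad|U^Q(b_s)|\le A\Delta.$$

So $U^Q$ is strongly monotone on the convex set $\mathcal D$ and has at most one zero there. It points outward on a sphere of radius $A\Delta$ about $b_s$, which lies in $\mathcal D$ if $\kappa$ is small relative to $\kappa_1$. By Brouwer's theorem it has a zero $b(Q)$ with $|b(Q)-b_s|\le A\Delta$. By the implicit function theorem this zero is holomorphic in $Q$. Consequently $\Psi$ is holomorphic on the $\kappa$-neighborhood of the segment $\{sP:0\le s\le1\}$, and
$$|\Psi(Q)|\le A(1+|\omega|)e^{A\omega^2\Delta^2},\qquad|\Psi(P)-S_z(t)|\le A(1+|\omega|)e_n.\tag{A.3}$$

*Step 3: polynomial approximation.* Choose $a_1$ close to 1, and then $\varrho>1$ close to 1. Then on $|\xi|\le\varrho$ the function $\chi$ is holomorphic, bounded by 2, and within $\kappa/(4\|P\|)$ of $[0,1]$. Also $\chi(0)=0$ and $\chi(1)=1$.

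If $\|Q-P\|\le\kappa/4$, then $\chi(\xi)Q$ stays in the neighborhood of Step 2 for $|\xi|\le\varrho$. For arbitrary $Q$, it does so for $|\xi|\le c/(1+\|Q\|)$. Cauchy's estimates give, for large $A_1$,
$$|\Phi(Q)-\Psi(Q)|\le Ae^{A\omega^2}\varrho^{-k}\le1/n\qquad\text{if }\|Q-P\|\le\kappa/4,\tag{A.4}$$
$$|\Phi(Q)|\le\{A(1+\|Q\|)\}^k\qquad\text{for all }Q.\tag{A.5}$$

*Step 4: variance.* Let $\psi_1,\dots,\psi_d$ be a real orthonormal basis in $L^2(P)$ for the span of the centered moment functions in $\Phi$. Put $f(x)=\Phi\{(1+\sum x_l\psi_l)P\}$ for $x\in\mathbb C^d$. The empirical moments of a block of size $m$ correspond to the vector $x$ of block means of the $\psi_l$, which has mean zero and covariance $I_d/m$.

The U-statistic therefore has mean $f(0)=\Phi(P)$. Its multilinear terms are orthogonal, so its variance is
$$\sum_{j=1}^k\frac{\|\nabla^jf(0)\|_{HS}^2}{j!\,(2k)(2k-1)\cdots(2k-j+1)\,m^j}\le\sum_{j=1}^k\frac{(8/n)^j}{(j-1)!}\|\nabla^jf(0)\|_{HS}^2=\frac8nE\big|\nabla f\{(8/n)^{1/2}\zeta\}\big|^2.$$
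Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $\zeta$ is a standard circular complex Gaussian vector. The last equality is the Segal–Bargmann identity, which follows from $E\zeta_l^j\bar\zeta_l^{j'}=j!\,I(j=j')$.

Let $\Delta=(8/n)^{1/2}\|\sum\zeta_l\psi_lP\|$. By Bessel's inequality, this Gaussian process on $\mathcal F$ has increments dominated by the $L^2(P)$ distance. Dudley's entropy bound and Gaussian concentration give
$$P\{\Delta>A(p/n)^{1/2}+x\}\le e^{-cnx^2}.$$
If $\Delta\le\kappa/8$, then (A.3), (A.4) and Cauchy's estimate with radius $c/(1+|\omega|)$ bound the gradient by $A(1+|\omega|)^2e^{A\omega^2\Delta^2}$. Otherwise (A.5) bounds it by $\{A(1+\Delta)\}^k$. For small $\gamma_0$ the second event has probability at most $e^{-cn}$, and its contribution is negligible because $k=O(\log^2n)$.

The variance is thus at most $An^{-1}(1+|\omega|)^4e^{A\omega^2p/n}$. The bias is controlled by (A.3) and (A.4), and the projection cannot increase the error. $\square$

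**PROOF OF THEOREM 2.2.** The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|\hat F-F\|_\infty\le An^{-1/2}$. By Bitouzé, Laurent and Massart (1999), $\sqrt n\sup_tP(Y>t)|\hat G(t)-G(t)|$ has a universal sub-Gaussian tail bound. Since $P(Y>\tau_1)\ge c$, also $E\|\hat G-G\|_\infty\le An^{-1/2}$ on $[0,\tau_1]$.

The integrands in (4) and (5) have bounded supremum and variation. Split the error of each estimated integral into the error of the integrand integrated against $\hat F$, and the true integrand integrated against $\hat F-F$. Lemma 2.3 then gives $E\varepsilon_n\le An^{-1/2}$, where
$$\varepsilon_n=n^{-1}+\|\hat H-H_0\|_\infty+\max_{j<M}\|\hat V_{j/M}-\mathcal L_{j/M}\circ H_0\|_\infty.$$
The bound for $\hat H$ does not use independent censoring.

The weighted transforms of the measures in Definition 2.2 are uniformly bounded and Lipschitz in $\lambda$. In particular $\hat\Pi$ can be selected measurably from a countable set. The law $\Pi$ of $W$ is feasible and has criterion value at most $A\varepsilon_n$. Since $H_0$ is continuous, it follows that
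$$\Big|\int w^{j/M}e^{-\lambda w}d(\hat\Pi-\Pi)\Big|\le A\varepsilon_n\qquad\{0\le\lambda\le rH_0(1),\ j<M\}.$$

If $r\ge2$, this bounds the error of $\mathcal L_0$ on $[0,2H_0(1)]$ directly. If $r<2$, rescale $w$ by $H_0(1)$ and apply Theorem 2.1(a), which bounds that error by $A\varepsilon_n^{h(r)-\eta}$. Formula (3), condition (C3) and Jensen's inequality finish the proof. $\square$

**PROOF OF LEMMA 3.1.** Draw $u^*$ uniformly from the cap of angular radius $(p/n)^{1/2}$ about $u$. Let $\ell$ be the sum over the observations of
$$\log\frac{dP_u}{dP_{u^*}}=\delta(u-u^*)^TX-H_0(T)\big(e^{u^TX}-e^{u^{*T}X}\big).$$
Each summand has $L^q$ norm at most $A_q(p/n)^{1/2}$ for every fixed $q$. With $V=(u^*-u)^TX$, its mean under $P_u$ is $E\{H_0(T)e^{u^TX}(e^V-1-V)\}\le Ap/n$. The perturbation of the density changes this mean by at most $Ap/n$. The Marcinkiewicz–Zygmund inequality gives $P(\ell>A_3p)\le A_qp^{-q/2}$ for a constant $A_3$. This is at most $n^{-7}$ for a large fixed $q$.

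On $\{\ell\le A_3p\}$, the density of the data is at most $e^{(A_3+1)p}$ times its density when all observations come from $P_{u^*}$. In the latter experiment, given $u^*$ and $\tilde u$, the vector $u$ is uniform on the cap about $u^*$. The event in the lemma places $u$ in one of two caps of radius at most $(\pi/2)\theta(p/n)^{1/2}$. Comparing volumes, its probability there is at most $2(A\theta)^{p-1}$. A small $\theta$ gives the result. $\square$

**PROOF OF THEOREM 3.1.** The upper bound in (a) follows from Theorem 3.2(a), whose proof below does not use the present theorem. The other upper bounds are Theorem 2.2.

For the lower bounds take $C=\tau_1$, $H_0(t)=t$ on $[0,1]$, and $H_0$ linear on $[1,\tau_1]$ with $H_0(\tau_1)=r$.

First let $X\sim N(0,I_p)$ and $\beta=(b,0,\dots,0)^T$. Then $\rho^2_{NP}$ is zero at $b=0$ and positive at $b=1$. On a grid of mesh $1/\lceil\sqrt n\rceil$, it therefore differs by at least $cn^{-1/2}$ at two neighboring points. The corresponding samples have bounded Kullback–Leibler divergence, so Le Cam's two-point bound completes (a) and (b).

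For (c) we may assume $p\le n$, because independent normal covariates with zero coefficients can be appended.

*Step 1: two hypotheses.* Fix $\eta<1/8$ with $h(r)+4\eta<1$. Put
$$N=\frac{\log n}{2-8\eta},\qquad z_0=\log N,\qquad\epsilon=e^{-\eta N}.$$
Take $g$, $a$ and $D$ from Theorem 2.1(b), increasing $D$ so that $2e^{-D}\le\eta$. Let $\mathcal I=[z_0-D-1,z_0-D]$ and $\mathcal J=[z_0-D-1,z_0+D+1]$. Define
$$\Delta(z)=e^{-3\eta N}e^{3z}g(e^z)-\Delta_0I(z\in\mathcal I),\tag{A.6}$$
where the constant $\Delta_0$ makes $\int\Delta=0$. By (6), $|\Delta_0|\le e^{-(1+2\eta)N}$. The standard normal density $\phi$ is $e^{-o(N)}$ on $\mathcal J$, so $|\Delta|\le\epsilon\phi$ for large $n$.

Let $\beta=u$ be uniform on the unit sphere. Given $u$, let $Z=u^TX$ have density $\phi$ under hypothesis 0 and $\phi+\Delta$ under hypothesis 1. Let the component of $X$ orthogonal to $u$ be an independent standard normal vector. All these distributions belong to $\mathcal P^{ind}$, and under each hypothesis $\rho^2_{NP}$ does not depend on $u$.

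The quantities $m_1$, $m_2$ and $m_{11}$ are the expectations of $W^{-2}$ times, respectively,
$$W-We^{-W},\qquad2(1-e^{-W}-We^{-W}),\qquad1-2e^{-W}+e^{-2W}.$$
In the variable $w=e^z$, the first term of (A.6) is the measure $e^{-3\eta N}w^2g(w)\,dw$. By (6) and (7), $m_1$ and $m_2$ differ between the hypotheses by $O(e^{-N})$, while $m_{11}$ differs by at least $e^{-\{h(r)+4\eta\}N}/2$. The two values of $\rho^2_{NP}$ are thus separated by at least
$$c\,n^{-\{h(r)+4\eta\}/(2-8\eta)}.\tag{A.7}$$
It remains to show that the two mixture laws of the sample have total variation distance tending to zero.

*Step 2: an intermediate law.* The outcome is equivalent to $y=(\lambda,\delta)$ with $\lambda=H_0(T)$. Given $Z=z$, it has density $q(y\mid z)=e^{\delta z}\exp(-\lambda e^z)$. The dominating measure is Lebesgue measure on $[0,r]\times\{1\}$ plus a unit mass at $(r,0)$.

The entire function
$$\Lambda_y(s)=\int e^{s(z-z_0)}\Delta(z)q(y\mid z)\,dz$$
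satisfies $|\Lambda_y(s)|\le e^{(D+1)|\operatorname{Re}s|}$. By (6), $|\Lambda_y(i\omega)|\le e^{-N}$ for $|\omega|\le aN$. Let $d=\lceil a_2N\rceil$, with a small constant $a_2<a/4$. Apply the two-constants theorem to $e^{\mp(D+1)s}\Lambda_y(s)$ in the right and left half-planes. It gives
$$|\Lambda_y(s)|\le\exp\{-N+(D+1)d+Ad/a\}\qquad(|s|=d).$$
By Cauchy's estimate and $j!\le d^j$, the same bound holds for the moments $\int(z-z_0)^j\Delta(z)q(y\mid z)\,dz$ with $j\le d$.

Let $R_y$ vanish off $\mathcal I$ and equal, on $\mathcal I$, the polynomial of degree at most $d$ with these same moments. Expand it in the orthonormal Legendre polynomials of $\mathcal I$. Their coefficients in powers of $z-z_0$ are at most $(AD)^d$. Hence $|R_y|\le e^{-N+A'd}$, where $A'$ depends only on $a$ and $D$. Choose $a_2$ so small that $|R_y|\le e^{-(1-\eta)N}$. Both $\phi$ and $q$ are at least $e^{-\eta N}$ on $\mathcal I$, so
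$$|R_y|\le e^{-(1-3\eta)N}\phi q=o(n^{-1/2})\,\phi q.$$

Put $E_y(z)=\Delta(z)q(y\mid z)-R_y(z)$. This function is supported in $\mathcal J$, satisfies $|E_y|\le2\epsilon\phi q$, and has vanishing moments of orders $0,\dots,d$. Thus $\phi q+E_y$ is a probability density for $(Z,y)$. Call the resulting law hypothesis 2; it need not be a Cox model.

For each $u$, the squared Hellinger distance between hypotheses 1 and 2 is $o(1/n)$ per observation. Their mixtures therefore have total variation distance $o(1)$.

*Step 3: hypotheses 0 and 2.* Change the observations from hypothesis 0 to hypothesis 2 one at a time. Write $e_y=E_y/\phi$, so that $|e_y|\le1$. One change alters the conditional density of that observation, given the others, by the $N(0,I_p)$ density at $x$ times the posterior mean of $e_y(u^Tx)$.

Let $\tilde u$ be an independent draw from this posterior. By the Cauchy–Schwarz inequality, the total variation distance caused by one change is at most
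$$A\sup_y\{E\,\kappa_y(u^T\tilde u)\}^{1/2},\qquad\kappa_y(\rho)=E\{e_y(Z_1)e_y(Z_2)\},\tag{A.8}$$
where $Z_1$ and $Z_2$ are standard normal with correlation $\rho$. Always $|\kappa_y|\le1$. Since $2\epsilon\le p/n$, Lemma 3.1 shows that $\rho=u^T\tilde u$ satisfies $1-\rho^2>\theta^2p/n$ except with probability $n^{-6}$.

For such $\rho$, we have $\kappa_y(\rho)=\iint E_y(z)E_y(z')k_\rho(z,z')\,dz\,dz'$, where
$$k_\rho(z,z')=(1-\rho^2)^{-1/2}\exp\Big\{\frac{\rho zz'}{1+\rho}-\frac{\rho^2(z-z')^2}{2(1-\rho^2)}\Big\}.$$
Fix $B>2(D+1)$. For $z'\in\mathcal J$ and complex $z$ with $|z-z_0|\le B$, we have $\operatorname{Re}(zz')>0$ for large $n$. Therefore
$$|k_\rho(z,z')|\le\exp\{O(\log^2N)+O(n/p)\}=n^{o(1)}.$$
This uses the assumption $p\log n/n\to\infty$.

The Taylor polynomial of degree $d$ of $k_\rho(\cdot,z')$ at $z_0$ integrates to zero against $E_y$. Hence $|\kappa_y(\rho)|\le n^{o(1)}\{(D+1)/B\}^d$. Since $d\ge c\log n$, this is at most $n^{-6}$ for a large constant $B$.

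So (A.8) is $O(n^{-3})$, and the $n$ changes together contribute $O(n^{-2})$. Le Cam's bound for the mixtures 0 and 1 shows that the minimax risk is at least a constant multiple of (A.7). Letting $\eta\to0$ proves (c). $\square$

**PROOF OF THEOREM 3.2.** (a) With $z=1/2+i\omega$, Mellin inversion of $e^{-x}-1$ gives
$$\mathcal L_0(\lambda)=1+\frac1{2\pi}\int_{-\infty}^\infty\Gamma(-z)\lambda^zS_z(0)\,d\omega,\qquad|\Gamma(-z)|\le Ae^{-\pi|\omega|/2}.$$
Substitute $\hat S_z(0)$, restrict the integral to $|\omega|\le\Omega\le\log n$, and take the real part. By Lemma 2.3, the expected supremum error on a bounded range of $\lambda$ is at most
$$Ae^{-\Omega}+An^{-1/2}\int_0^\Omega(1+\omega)^2e^{-\pi\omega/2+A\omega^2p/n}\,d\omega.$$

If $p\le cn/\log n$, take $\Omega=\log n$, which gives $An^{-1/2}$. Otherwise take $\Omega$ to be a small multiple of $(n\log n/p)^{1/2}$, which gives $Ae^{-\Omega}+An^{-1/4}\le Ae^{-\Omega/4}$. Truncate this estimate to $[0,1]$ and insert it, with $\hat H$, into Lemma 2.1(a), bounding the denominator below by $1/K$. Since $E\|\hat H-H_0\|_\infty\le An^{-1/2}$ and $\mathcal L_0$ is Lipschitz, (a) follows.

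(b) Fix $r'\in(0,1)$ and keep $H_0$ and the prior on $u$ from the preceding proof. Let $C$ equal $r'$ or $\tau_1$ with probability $1/2$ each, and reveal $C$. Given $C=\tau_1$, let $X$ be standard normal under both hypotheses. Given $C=r'$, use the two hypotheses of the preceding proof, constructed with $r'$ in place of $r$. Generate $Y$ from (1), independently of $C$ given $X$.

Then $P(C=\tau_1\mid X)$ is $1/2$ under hypothesis 0 and $\{2+\Delta(Z)/\phi(Z)\}^{-1}$ under hypothesis 1. Both belong to $\mathcal P^{dep}$. The density of $Z$ changes by $\Delta/2$, so (A.7) holds with $h(r')$. Steps 2 and 3 apply with $C$ included in $y$ and with $E_y=R_y=0$ when $C=\tau_1$. Hence
$$\mathcal R_n(\mathcal P^{dep})\ge n^{-h(r')/2-o(1)}.$$
By Lemma 2.2, $h(r')\to0$ as $r'\to0$, which proves (b). $\square$
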